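# Tensor sliced inverse regression without the linearity condition: typical subspaces and predictors of large stable rank

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62B05, 62H12, 60B20

*Keywords:* Sufficient dimension reduction, Sliced inverse regression, Dimension folding, Linearity condition, Stable rank, Matrix chaos

**Abstract**

Inverse regression for tensor-valued predictors is justified by a linearity condition on their distribution. We show that, for most dimension folding subspaces, a large stable rank can replace this condition. For any centered predictor with finite second moments and any smooth link of fixed dimension, we bound the spectral norm of the nonlinear part of the inverse regression, on average over uniformly distributed subspaces. The bound has order $\sqrt{\kappa/r}$, up to logarithms and a term measuring the variation of the predictor's length. Here $\kappa$ is the largest normalized covariance eigenvalue and $r$ is the stable rank. The bound can vanish even when linearity fails by a fixed amount and vectorized sliced inverse regression is inconsistent. It yields an error bound for tensor sliced inverse regression on deterministic designs, under a coverage condition, well-conditioned mode-wise covariances and a weak form of separability. On suitable designs of $n$ matrices of size $p\times p$, the error has the optimal order $\sqrt{p/n}$ up to logarithms. For independent sub-Gaussian predictors with well-conditioned covariance, a penalized version needs no separability.

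## 1. Introduction

Sliced inverse regression (SIR), due to Li [17], looks for a few linear combinations $B^TX$ of a predictor $X\in\mathbb R^p$ that carry all of its information about a response $Y$. It reads $\mathrm{Span}(B)$ from the means of $X$ within slices of $Y$ and needs no model for $Y\mid X$. In return, it assumes that $\mathrm E(X\mid B^TX)$ is linear in $B^TX$. This linearity condition involves the unknown $B$, and requiring it for every $B$ amounts to elliptical symmetry.

For a tensor predictor $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_m}$, Li et al. [16] introduced dimension folding, in which mode $k$ is reduced by its own matrix $B_k\in\mathbb R^{p_k\times d_k}$:

$$Y\perp\!\!\!\perp\mathcal X\mid \mathcal X\times_1B_1^T\cdots\times_mB_m^T. \tag{1}$$

Ding and Cook [7] proposed tensor SIR, which estimates the spaces $\mathrm{Span}(B_k)$ while inverting only $p_k\times p_k$ matrices. They aimed to weaken the assumptions on the predictor and to handle samples smaller than the number of entries. Their theory imposes linearity along each mode, as does Kim's [14], and keeps the dimensions fixed. This leaves open what tensor SIR needs from the predictor in the setting for which it was designed.

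The usual defense of linearity is the theorem of Hall and Li [12] that, under regularity conditions, it holds approximately for most $B$ in high dimension. That theorem does not cover (1), because Kronecker subspaces form a null set among all subspaces. Its conclusion can also fail for discrete predictors.

In this paper we show that tensor SIR can succeed where linearity is not even approximately true. The estimator uses singular vectors of the slice means, so it is affected only by the spectral norm of their nonlinear part. Our main result, Theorem 1, bounds this norm for every predictor distribution with finite second moments, for smooth links, and on average over uniformly distributed $B_1,\dots,B_m$. When the predictor has nearly constant length, the bound improves on the Frobenius bound by the square root of the predictor's stable rank, up to logarithms.

Since the distribution is arbitrary, it may be the empirical distribution of a fixed design. This gives a finite sample theory of tensor SIR in which every condition on the predictors can be checked from the data. We know of no earlier result of this kind.

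Section 2 shows the phenomenon for matrix predictors, and Section 3 gives the general inequality. Section 4 derives error bounds and lower bounds. Section 5 compares the results with earlier work, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2. Two-mode predictors

Throughout, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $P_A$ for the orthogonal projection onto $\mathrm{Span}(A)$ and put $\mathrm{dist}(A,B)=\|P_A-P_B\|$.

### 2.1. A review of two-tensor SIR

Let $\mathbf X\in\mathbb R^{p_1\times p_2}$ have mean zero, and put $\Omega_1=\mathrm E(\mathbf X\mathbf X^T)$ and $\Omega_2=\mathrm E(\mathbf X^T\mathbf X)$. The condition in [7] is that, for some matrices $A_1,A_2$,

$$\mathrm E(\mathbf X\mid B_1^T\mathbf X)=A_1B_1^T\mathbf X,\qquad \mathrm E(\mathbf X\mid \mathbf XB_2)=\mathbf XB_2A_2^T. \tag{2}$$

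Under (1) and (2), each slice mean has its columns in $\mathrm{Span}(\Omega_1B_1)$ and its rows in $\mathrm{Span}(\Omega_2B_2)$. Two-tensor SIR estimates these spaces by a joint low-rank approximation of the slice means, and then multiplies by $\Omega_1^{-1}$ and $\Omega_2^{-1}$.

### 2.2. A predictor for which linearity fails

Let $p=2^t$ and index the coordinates of $\mathbb R^p$ by $\mathbb F=\mathbb F_2^t$. The real Pauli matrices are given by

$$W_{ab}\,e_j=(-1)^{b\cdot j}e_{j+a},\qquad a,b,j\in\mathbb F .$$

They are orthogonal, and the matrices $p^{-1/2}W_{ab}$ form an orthonormal basis of $\mathbb R^{p\times p}$.

**Proposition 1.** *Let $\mathbf X$ be uniform on the matrices $\pm\sqrt p\,W_{ab}$, so that $\mathrm{cov}[\mathrm{vec}(\mathbf X)]=I$. Let $Y=b_1^T\mathbf Xb_2+e$, where $b_1,b_2$ are uniform unit vectors, $e\sim N(0,1)$, and $\mathbf X,b_1,b_2,e$ are independent. Put $M=\mathrm E[\mathbf X1\{Y>0\}\mid b_1,b_2]$. As $p\to\infty$,*

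(i) *the squared cosine of the angle between $M$ and $b_1b_2^T$ tends to $3/\pi$ in probability;*

(ii) $\mathrm E\|M-b_1b_2^T/(2\sqrt\pi)\|=O(p^{-1/2}\log^2p)$.

Either (2) or linearity for $\mathrm{vec}(\mathbf X)$ would make $M$ proportional to $b_1b_2^T$. By (i), this fails by a fixed amount, and vectorized SIR with these two slices is inconsistent even at the population level. By (ii), the leading singular vectors of $M$ still converge to $b_1$ and $b_2$. The next section shows that (ii) is a general fact.

## 3. Multiple mode predictors

### 3.1. Setting

Let $m\ge2$, $\mathcal M=\{1,\dots,m\}$, $D=\prod p_k$ and $d=\prod d_k$. For $A=(A_1,\dots,A_m)$, abbreviate $T\times_1A_1\cdots\times_mA_m$ to $T\times A$, and define $T\times A^T$ likewise. For $I\subseteq\mathcal M$, let $T_{(I)}$ be the unfolding whose rows are indexed by the modes in $I$. Put

$$\|T\|_{\rm op}=\max_{\emptyset\ne I\subsetneq\mathcal M}\|T_{(I)}\| .$$

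For matrices this is the spectral norm.

We center and scale the predictor so that $\mathrm E\mathcal X=0$ and $\mathrm E\|\mathcal X\|_{\rm F}^2=D$. Its covariance is the operator $\Sigma(T)=\mathrm E[\mathcal X\langle\mathcal X,T\rangle]$. Define

$$\kappa=\lambda_{\max}(\Sigma),\qquad \frac1r=\mathrm E\frac{\|\mathcal X\|_{\rm op}^2}{\|\mathcal X\|_{\rm F}^2},\qquad \nu^2=\mathrm E\Big(\frac{\|\mathcal X\|_{\rm F}}{\sqrt D}-1\Big)^2,$$

with $0/0=1$. Thus $r$ is the harmonic mean of the stable rank. We always have $\kappa\ge1$ and $1\le r\le\min p_k$. Set

$$\ell=2+\log r,\qquad \delta=\sqrt\kappa\,\big(\nu+\ell^mr^{-1/2}\big). \tag{3}$$

**Assumption 1.** The matrices $B_k$ are uniformly distributed over the semi-orthogonal $p_k\times d_k$ matrices, independently of each other and of the predictors.

This assumption gives a meaning to "most subspaces". By Markov's inequality, a bound on an expected error holds, after multiplication by $t$, outside a set of $B$ of measure $1/t$.

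We identify $\mathbb R^{d_1\times\cdots\times d_m}$ with $\mathbb R^d$. A function $g$ on this space is *$L$-smooth*, where $L\ge1$, if its partial derivatives of orders $1,\dots,2m+1$ are continuous and bounded by $L$. With $Z\sim N(0,I_d)$, put

$$C_g=\mathrm E[Zg(Z)],\qquad h(z)=g(z)-\mathrm Eg(Z)-\langle C_g,z\rangle. \tag{4}$$

Unless stated otherwise, $K$ denotes a constant depending only on $m$ and $d$.

### 3.2. Decoupling the nonlinear part

Let $U_k,U_k',U_k''$, $k\in\mathcal M$, be independent $p_k\times d_k$ standard Gaussian matrices. Put $G_k=(U_k,U_k',U_k'')$ and $S_x=x\times U^T$. Then $S_x$ is the corner block of $x\times G^T$.

**Lemma 1.** *Let $\|x\|_{\rm F}=1$ and $\mathcal G=x\times G^T$. There is an array $\tilde{\mathcal G}$ with corner block $S_x$, whose other entries are independent standard normal variables independent of $U$, such that $\mathrm E\|\mathcal G-\tilde{\mathcal G}\|_{\rm F}^4\le K\|x\|_{\rm op}^4$.*

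The next lemma approximates $h(S_x)$ by an average of expressions that are linear in two fresh copies of $S_x$. These copies are fresh in all modes at once, and the same construction serves every $x$.

**Lemma 2.** *Let $g$ be $L$-smooth. There are a weight $0\le w(\rho)\le m^m$ on $(0,1)$, a $d\times d$ matrix function $F$ with $\|F(z)\|\le KL(1+\|z\|)^{m-1}$, and for each $\rho$ three mutually independent copies $U^0,U^1,U^2$ of $U$, defined jointly with $U$, with the following property. For every $x$ with $\|x\|_{\rm F}=1$, writing $S_x^i=x\times(U^i)^T$,*

$$\mathrm E\Big|h(S_x)-\int_0^1w(\rho)\,\mathrm E\big[\langle S_x^1,F(S_x^0)S_x^2\rangle\mid U\big]\,d\rho\Big|^2\le KL^2\|x\|_{\rm op}^2 .$$

The decoupled expression leads to weighted third moments of the predictor. These can be controlled by second moments and the stable rank.

**Lemma 3.** *Let $\mu$ be a finite measure and $x$ a tensor-valued function with $\|x\|_{\rm F}=1$ and $\int\langle x,T\rangle^2d\mu\le\lambda\|T\|_{\rm F}^2$ for all $T$. Let $\psi\in L^2(\mu)$, $\emptyset\ne I_0\subsetneq\mathcal M$ and $I_1,I_2\subseteq\mathcal M$. Then $\mathcal T=\int\psi\,x_{(I_0)}\otimes x_{(I_1)}\otimes x_{(I_2)}\,d\mu$ satisfies*

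$$\|\mathcal T\|_{\rm F}^2\le\lambda\int\psi^2d\mu,\qquad \|\mathcal T\|^2\le\lambda\int\psi^2\|x\|_{\rm op}^2\,d\mu .$$

The last lemma is a form of the known iterated noncommutative Khintchine inequality [3,11,23]. Given matrices $A_{i_1\cdots i_N}$, a *flattening* is a block matrix obtained by assigning each of the $N$ indices to the block rows or to the block columns.

**Lemma 4.** *Let $y_1,\dots,y_N$ be independent standard Gaussian vectors. If every flattening has spectral norm at most $a$ and Frobenius norm at most $b$, then for every $r\ge1$,*

$$\mathrm E\Big\|\sum y_{1,i_1}\cdots y_{N,i_N}A_{i_1\cdots i_N}\Big\|\le K_N(2+\log r)^{N/2}\big(a+br^{-1/2}\big).$$

### 3.3. The main inequality

**Theorem 1.** *Let $\mathcal X$ have any distribution with $\mathrm E\mathcal X=0$ and $\mathrm E\|\mathcal X\|_{\rm F}^2=D$. Under Assumption 1, every $L$-smooth $g$ satisfies*

$$\mathrm E_B\big\|\mathrm E_{\mathcal X}[\mathcal X\,g(\mathcal X\times B^T)]-\Sigma(C_g\times B)\big\|_{\rm op}\le KL\delta. \tag{5}$$

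When $g$ is the conditional probability of a slice, the first term in (5) is the unnormalized slice mean. The second has the form that linearity for $\mathrm{vec}(\mathcal X)$ would give. Their difference has expected Frobenius norm at most $KL\sqrt\kappa$, and in Proposition 1 it is of that order. The gain in (5) comes from the spectral norm.

Smoothness can be dropped if $\kappa$ is bounded and no rate is required.

**Corollary 1.** *Fix $m,d_1,\dots,d_m$ and a bounded, almost everywhere continuous $g$. Along any sequence of predictors with $\kappa$ bounded, $r\to\infty$ and $\nu\to0$, the left side of (5) tends to zero.*

## 4. Finite sample properties

Let $J_1,\dots,J_H$ be fixed slices.

**Assumption 2.** Given $B$ and the predictors, the responses are independent, and $\mathrm P(Y_i\in J_s)=g_s(\mathcal X_i\times B^T)$ for $L$-smooth functions $g_s$ that do not depend on $B$.

**Assumption 3.** With $C_s=C_{g_s}$, the matrix $(C_{1(k)},\dots,C_{H(k)})$ has $d_k$-th singular value at least $\theta>0$ for each $k$.

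Assumption 2 covers probit and logistic responses. It also covers $Y=f(\mathcal X\times B^T)+e$ with interval slices, normal $e$, and $f$ having bounded continuous derivatives of orders $1,\dots,2m+1$. Assumption 3 is the coverage condition of first-moment methods, and it concerns only the link.

### 4.1. Fixed designs

Let $\mathcal X_1,\dots,\mathcal X_n$ be deterministic, with $\sum\mathcal X_i=0$ and $n^{-1}\sum\|\mathcal X_i\|_{\rm F}^2=D$. In this subsection $\Sigma,\kappa,r,\nu,\delta$ refer to their empirical distribution. Put

$$\Omega_k=n^{-1}\sum_i\mathcal X_{i(k)}\mathcal X_{i(k)}^T,\qquad V_k=(p_k/D)\,\Omega_k .$$

Let $n_s$ and $\bar{\mathcal X}_s$ be the size and mean of slice $s$, and let $\hat{\mathcal A}_s=(n_s/n)^{1/2}\bar{\mathcal X}_s$. Tensor SIR [7] seeks semi-orthogonal $\hat\Gamma_k\in\mathbb R^{p_k\times d_k}$ minimizing

$$\sum_s\|\hat{\mathcal A}_s-\hat{\mathcal A}_s\times_1P_{\hat\Gamma_1}\cdots\times_mP_{\hat\Gamma_m}\|_{\rm F}^2. \tag{6}$$

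Its algorithm starts from the leading $d_k$ left singular vectors of $(\hat{\mathcal A}_{1(k)},\dots,\hat{\mathcal A}_{H(k)})$. Each update recomputes these vectors after projecting the other modes onto their current estimates. The output is $\hat B_k=\Omega_k^{-1}\hat\Gamma_k$.

This standardization treats $\Sigma$ as the operator $T\mapsto T\times V$. To measure the discrepancy, view $\Delta(T)=\Sigma(T)-T\times V$ as an array with output indices $i_1,\dots,i_m$ and input indices $j_1,\dots,j_m$. Let $\Delta_{[k,J]}$ be its unfolding with rows indexed by $i_k$ and $(j_l)_{l\in J}$, and put

$$\gamma=D^{-1/2}\max_{k\in\mathcal M,\ J\subseteq\mathcal M}\|\Delta_{[k,J]}\| .$$

A Kronecker covariance has $\gamma=0$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\omega^{-1}I\le V_k\le\omega I$ for all $k$. Let $\hat\Gamma$ be the initial value, any iterate, or a global minimizer of (6). For $\pi_0>0$,*

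$$\mathrm E\Big[\max_k\mathrm{dist}(\hat B_k,B_k)\,1\{\min_sn_s\ge\pi_0n\}\Big]\le\frac{K}{\theta}\big(L\delta+\ell^{m/2}\gamma\big),$$

*where $K$ depends only on $m,d,H,\omega,\pi_0$.*

The quantities $\delta$, $\gamma$ and $\omega$ can be computed before any response is observed. The sample size enters through $\kappa$, which is at least $D/n$. For $p\times p$ matrices, the best possible order of $\sqrt{\kappa/r}$ is therefore $\sqrt{p/n}$. The following designs attain it. The use of small-bias sets of Pauli matrices is borrowed from Ambainis and Smith [2].

**Proposition 2.** *For nonempty $\mathfrak B\subseteq\mathbb F$, let $\beta=\max_{c\ne0}|\mathfrak B|^{-1}|\sum_{b\in\mathfrak B}(-1)^{b\cdot c}|$. The design consisting of the $n=2p|\mathfrak B|$ matrices $\pm\sqrt p\,W_{ab}$, $a\in\mathbb F$, $b\in\mathfrak B$, has*

$$r=p,\quad \nu=0,\quad V_1=V_2=I,\quad \kappa=2p^2/n,\quad \gamma\le\beta+2\sqrt{2p/n}.$$

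*For every size $|\mathfrak B|$ there is a set with $\beta^2\le2\log(2p)/|\mathfrak B|$. For such a set, the bound of Theorem 2 is $O(\sqrt{p/n}\,\log^2p)$.*

Here $\Sigma$ has rank $n/2$, while $V_2\otimes V_1$ is the identity of order $p^2$. Hence $\gamma$ can be small when these two matrices are very different.

### 4.2. Nonseparable covariance

For random designs, a penalized fit removes the term $\gamma$. Fix $\emptyset\ne I\subsetneq\mathcal M$, let $\bar p$ be the larger dimension of $\mathcal X_{(I)}$, and let $p=\min p_k$. Define

$$\hat T_s\in\arg\min_T\ \frac1{2n}\sum_i\big(1\{Y_i\in J_s\}-\langle\mathcal X_i,T\rangle\big)^2+\tau\|T_{(I)}\|_* .$$

Let $\tilde B_k$ consist of the leading $d_k$ left singular vectors of $(\hat T_{1(k)},\dots,\hat T_{H(k)})$.

**Theorem 3.** *Let Assumptions 1–3 hold. Let $\mathcal X_i$ be independent copies of a predictor as in Section 3.1, with $\Sigma\ge c_0I$ for some $c_0>0$ and sub-Gaussian norm $\|\langle\mathcal X,T\rangle\|_{\psi_2}\le K_0\|T\|_{\rm F}$ for all $T$. For each $\alpha\in(0,1)$ there are $K_1,K_2$, depending only on $\alpha,c_0,K_0,L,H,m,d$, such that if*

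$$n\ge K_1\bar p,\qquad \tau\ge K_1\Big\{\sqrt{\bar p/n}+(\nu+p^{-1/2})(2+\log p)^m\Big\},$$

*then $\max_k\mathrm{dist}(\tilde B_k,B_k)\le K_2\tau/\theta$ with probability at least $1-\alpha$ over $B$ and the data.*

For an even number of modes of equal size, a square unfolding [21] has $\bar p=\sqrt D$. Consistency then holds when $n/\sqrt D\to\infty$, $p\to\infty$ and $\nu\log^mp\to0$.

### 4.3. Lower bounds

**Proposition 3.** *Let Assumption 1 hold with all $d_k=1$. There is an absolute constant $c>0$ such that the following hold for every estimator $\hat B_1$.*

(i) *Take any fixed design with $n^{-1}\sum\|\mathcal X_i\|_{\rm F}^2=D$, where $p_1\ge3$ and $n\le e^{p_1}$. If $Y_i=\mathcal X_i\times B^T+e_i$ with independent standard normal errors, then $\mathrm E\,\mathrm{dist}(\hat B_1,B_1)\ge c(1+n/p_1)^{-1/2}$.*

(ii) *Let $r$ be a power of two. For each multiple $p$ of $r$ there is a $p\times p$ predictor with $\Sigma=I$, $\nu=0$ and stable rank $r$ such that, for $Y=\mathrm{sign}(B_1^T\mathbf XB_2)$ and arbitrary sample sizes, $\liminf_{p\to\infty}\mathrm E\,\mathrm{dist}(\hat B_1,B_1)\ge c/\sqrt r$.*

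In the model of (i), slice at zero and use a design from Proposition 2. By symmetry and Chebyshev's inequality, $\min_s n_s\ge n/4$ with probability at least $1-4/n$. Tensor SIR is therefore within a factor $O(\log^2p)$ of the best estimator on the best design. Part (ii) shows that the condition $r\to\infty$ in Corollary 1 cannot be dropped, and that changing the method does not help.

## 5. Connections with other work

### 5.1. Approximate linearity

Diaconis and Freedman [6] gave conditions under which most projections of a high-dimensional distribution are nearly Gaussian. Hall and Li [12], Leeb [15], and Steinberger and Leeb [25] proved corresponding results for conditional moments. The last of these assumes a density and moment bounds on Gram matrices, and also treats conditional variances and slowly growing $d$.

We take from these papers the idea of averaging over subspaces. They average over all subspaces and conclude that linearity nearly holds. Theorem 1 averages over Kronecker subspaces, and Proposition 1 shows that it is not a consequence of approximate linearity.

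### 5.2. Low-rank estimation from nonlinear responses

Brillinger's observation [4] that an unknown link acts like a rescaling was extended to structured signals by Plan and Vershynin [24] for Gaussian designs. Related results treat elliptical designs [9], independent sub-Gaussian entries [1], a known design density [26], and Tucker tensors under Gaussian measurements [5]. They apply to a specified signal and rely on the distribution of the design. Theorem 2 applies to a specified design and most signals.

Small spectral norm of the measurement matrices is the incoherence condition of Gross [10] and Liu [19] for randomly sampled linear measurements. Dudeja et al. [8] study nearly deterministic designs with random signals in the linear model.

### 5.3. Other dimension reduction methods

Ma and Zhu [20] avoid linearity in fixed dimension by estimating conditional means nonparametrically. Kapla and Bura [13] replace it by an exponential family model for $\mathcal X\mid Y$ with separable parameters. Theorem 2 concerns the algorithm of [7] without modification.

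## 6. Discussion

For most folding subspaces, the conditions on the predictor that make tensor SIR work can be expressed through norms and eigenvalues, with no symmetry of its distribution. The low-rank step, introduced to reduce the number of parameters, also removes the bias caused by nonlinearity.

The results do not certify a particular $B$, and they keep $m$ and $d$ fixed. The rates require smooth links. The bias term vanishes as the stable rank grows, and does not vanish as $n\to\infty$ with the dimensions fixed. For $m\ge3$, Theorem 2 is informative only when $n\gg D/\min p_k$, which can be more than Theorem 3 requires. We do not know whether the logarithms in (3) are necessary.

## Appendix

We use the standard fact that all moments of a Gaussian polynomial of fixed degree are controlled by its second moment. In particular, when $\|x\|_{\rm F}=1$, each moment of $\|x\times G^T\|_{\rm F}$ is bounded uniformly in $x$ and in the $p_k$.

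**Proof of Lemma 1.** Put $\varepsilon=\|x\|_{\rm op}$. If some $p_k<3^md$, then $\varepsilon^2\ge1/p_k$ is bounded below and any independent choice of entries works. Assume otherwise.

Partition the entries outside the corner into $m$ slabs. Slab $k$ consists of those with $i_k>d_k$ and $i_j\le d_j$ for all $j>k$. Its mode-$k$ unfolding is $(U_k',U_k'')^TA_k$, where $A_k$ is the mode-$k$ unfolding of $x\times_{j<k}G_j^T\times_{j>k}U_j^T$. We claim that

$$\mathrm E\|A_k^TA_k-I\|_{\rm F}^4\le K\varepsilon^4. \tag{A.1}$$

An entry of $A_k^TA_k$ has the form $f=\langle x\times_{j\ne k}y_j^T,\ x\times_{j\ne k}y_j'^T\rangle$, where $y_j,y_j'$ are columns of $G_j$. Its mean is one on the diagonal and zero elsewhere. By Isserlis' formula, $\mathrm Ef^2$ is a sum of at most $3^{m-1}$ contractions of four copies of $x$. Each contraction pairs the four copies in every mode, and the pairing in mode $k$ is $(12)(34)$.

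Let $I$ be the set of modes paired as $(12)(34)$. The term with $I=\mathcal M$ occurs only for diagonal entries and equals $(\mathrm Ef)^2$. In any other term, contracting the modes of $I$ leaves the inner product of $x_{(I)}^Tx_{(I)}$ with a rearrangement of itself. This is at most $\|x_{(I)}^Tx_{(I)}\|_{\rm F}^2\le\varepsilon^2$. Hence $\mathrm{var}(f)\le3^{m-1}\varepsilon^2$, and (A.1) follows.

Write $A_k=O_k(A_k^TA_k)^{1/2}$, where $O_k$ is a measurable function of $A_k$ with orthonormal columns. Replace slab $k$ by $(U_k',U_k'')^TO_k$. Conditionally on $U$ and $G_1,\dots,G_{k-1}$, this matrix is standard Gaussian and the earlier slabs are fixed. The new slabs are thus independent of each other and of $U$. The error bound follows from (A.1) and $\|(A_k^TA_k)^{1/2}-I\|_{\rm F}\le\|A_k^TA_k-I\|_{\rm F}$. ∎

**Proof of Lemma 2.** We use a Gaussian rotation, in the spirit of the Maurey–Pisier argument. For $\rho\in(0,1)$ let $a=\rho^{1/m}$ and $b=\{(1-a^2)/2\}^{1/2}$. Choose, continuously in $\rho$, an orthogonal matrix $(O_{ei})_{0\le e,i\le2}$ with first row $(a,b,b)$, and put

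$$U_k^i=O_{0i}U_k+O_{1i}U_k'+O_{2i}U_k''.$$

Then $U^0,U^1,U^2$ are independent copies of $U$. Split $\mathcal G$ into blocks $\mathcal G_e\in\mathbb R^d$, $e\in\{0,1,2\}^m$, with $\mathcal G_0=S_x$. By multilinearity,

$$S_x^i=\sum_e\Big(\prod_kO_{e_ki}\Big)\mathcal G_e .$$

The three coefficient vectors are orthonormal, and their entries at $e=0$ are $(c_0,c_1,c_2)=(\rho,b^m,b^m)$. Replacing $\mathcal G$ by $\tilde{\mathcal G}$ therefore gives $\tilde S_x^i=c_iS_x+\zeta^i$, where $\zeta$ is centered Gaussian, independent of $U$, and $\mathrm{cov}(\zeta^i,\zeta^{i'})=(1\{i=i'\}-c_ic_{i'})I_d$.

For a function $f$ on $\mathbb R^d$, define

$$\Psi_\rho f(z)=\mathrm E\big\langle c_1z+\zeta^1,\ \nabla^2f(c_0z+\zeta^0)(c_2z+\zeta^2)\big\rangle .$$

Let $f_j$ denote the Hermite component of $f$ of degree $j$. We claim that

$$\Psi_\rho f=b^{2m}\sum_{j\ge2}j(j-1)\rho^{j-2}f_j. \tag{A.2}$$

Put $e_t(z)=\exp(\langle t,z\rangle-\|t\|^2/2)$. The Gaussian moment generating function gives

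$$\mathrm E\big[e_t(c_0z+\zeta^0)\,e_{\alpha t}(c_1z+\zeta^1)\,e_{\alpha't}(c_2z+\zeta^2)\big]=e_{(\rho+\alpha b^m+\alpha'b^m)t}(z).$$

Differentiating in $\alpha$ and $\alpha'$ at zero yields $\Psi_\rho e_t=b^{2m}\partial_\rho^2e_{\rho t}$, which is (A.2) for $f=e_t$. Expanding in $t$ proves (A.2) for polynomials. By density, it holds almost everywhere whenever $f$ and its first two derivatives are square integrable for the Gaussian measure.

Let $\mathcal N=\sum_\alpha(z_\alpha\partial_\alpha-\partial_\alpha^2)$, which multiplies the component of degree $j$ by $j$. Take

$$f=\frac1{m!}(\mathcal N+1)\cdots(\mathcal N+m-1)g,\qquad F=\nabla^2f,\qquad w(\rho)=\frac{(1-\rho)^m}{b^{2m}} .$$

Since $g$ is $L$-smooth, $F$ and its first derivatives are bounded by $KL(1+\|z\|)^{m-1}$. Concavity of $\rho^{2/m}$ gives $b^2\ge(1-\rho)/m$, so $w\le m^m$. For $j\ge2$,

$$\int_0^1(1-\rho)^mj(j-1)\rho^{j-2}d\rho=\frac{m!}{(j+1)\cdots(j+m-1)} .$$

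Hence $\int_0^1w(\rho)\Psi_\rho f\,d\rho=\sum_{j\ge2}g_j=h$. Both sides are continuous, so this holds at every point. Evaluating at $S_x$ gives

$$h(S_x)=\int_0^1w(\rho)\,\mathrm E\big[\langle\tilde S_x^1,F(\tilde S_x^0)\tilde S_x^2\rangle\mid U\big]\,d\rho .$$

The gradient of $(z^0,z^1,z^2)\mapsto\langle z^1,F(z^0)z^2\rangle$ is bounded by $KL(1+\sum\|z^i\|)^{m+1}$. By the mean value theorem, the Cauchy–Schwarz inequality and Lemma 1, removing the tildes changes the integrand by at most $KL\|x\|_{\rm op}$ in $L^2$, uniformly in $\rho$. ∎

**Proof of Lemma 3.** Let $T$ be a unit vector in $(\mathbb R^D)^{\otimes3}$. Then $|\langle T,x\otimes x\otimes x\rangle|$ is at most the norm of the contraction of $T$ with $x$ in its first factor. The integral of the square of that norm is at most $\lambda$. The Cauchy–Schwarz inequality gives the Frobenius bound.

For the spectral bound, fix real unit vectors $v,v'$ and put

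$$\varphi(A_0,A_1,A_2)=v^T(A_0\otimes A_1\otimes A_2)v',$$

where $A_i$ has the size of $x_{(I_i)}$. For $i=1,2$, let $R_i$ and $Q_i$ be the partial traces of $vv^T$ and $v'v'^T$ onto factor $i$. They are positive semidefinite with trace one. Write $A_0\otimes A_1\otimes A_2=(I\otimes A_1\otimes I)(A_0\otimes I\otimes I)(I\otimes I\otimes A_2)$, and also use the reverse order. For complex matrices this gives

$$|\varphi|\le\|A_0\|\,\|R_1^{1/2}A_1\|_{\rm F}\|A_2Q_2^{1/2}\|_{\rm F},\qquad |\varphi|\le\|A_0\|\,\|A_1Q_1^{1/2}\|_{\rm F}\|R_2^{1/2}A_2\|_{\rm F}. \tag{A.3}$$

We interpolate between these bounds, as one does between row and column norms in operator space theory [23]. The result is

$$|\varphi|\le\|A_0\|\,\phi_1\phi_2,\qquad \phi_i=\|R_i^{1/4}A_iQ_i^{1/4}\|_{\rm F}. \tag{A.4}$$

To prove it, add $\eta I$ to each $R_i$ and $Q_i$, which preserves (A.3). The function

$$z\mapsto\varphi\big(A_0,\ R_1^{z}A_1Q_1^{-z},\ R_2^{-z}A_2Q_2^{z}\big)$$

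is analytic and bounded on the strip $|\mathrm{Re}\,z|\le1/4$. Imaginary powers are unitary, so the two inequalities in (A.3) bound it by $\|A_0\|\phi_1\phi_2$ on the left and right boundary lines, respectively. Apply the three lines theorem at $z=0$ and let $\eta\downarrow0$.

Now take $A_i=x_{(I_i)}$. Let $\pi_a$ and $\chi_b$ be the eigenvalues of $R_i$ and $Q_i$, and let $x_{ab}$ be the entries of $x_{(I_i)}$ in their eigenbases. Since $\sum x_{ab}^2=1$,

$$\phi_i^4=\Big(\sum_{a,b}\sqrt{\pi_a\chi_b}\,x_{ab}^2\Big)^2\le\sum_{a,b}\pi_a\chi_b\,x_{ab}^2 .$$

Each $x_{ab}$ is the inner product of $x$ with a fixed unit tensor, so $\int\phi_i^4d\mu\le\lambda$. Hölder's inequality and (A.4) give $|v^T\mathcal Tv'|\le(\lambda\int\psi^2\|x\|_{\rm op}^2d\mu)^{1/2}$. ∎

**Proof of Lemma 4.** Let $\|\cdot\|_q$ be the Schatten norm, $q\ge2$. The noncommutative Khintchine inequality [23, Section 9.8] states that, for independent standard normal $y_i$ and an absolute constant $K$,

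$$\mathrm E\Big\|\sum y_iA_i\Big\|_q^q\le(Kq)^{q/2}\big\{\|(A_1,A_2,\dots)\|_q^q+\|(A_1^T,A_2^T,\dots)\|_q^q\big\}.$$

Apply it conditionally to $y_1,\dots,y_N$ in turn. The expected spectral norm is then at most $K_Nq^{N/2}$ times the largest Schatten norm of a flattening. Put $a'=a+br^{-1/2}$ and $q=2+\log r$. Each of these Schatten norms is at most $a'^{\,1-2/q}b^{2/q}\le a'r^{1/q}\le ea'$. ∎

**Proof of Theorem 1.** Duality and the Cauchy–Schwarz inequality give, for any scalar $\varphi(\mathcal X)$,

$$\|\mathrm E_{\mathcal X}[\mathcal X\varphi]\|_{\rm F}\le\sqrt\kappa\,(\mathrm E_{\mathcal X}\varphi^2)^{1/2}. \tag{A.5}$$

The tensor inside the norm in (5) equals $\mathcal R=\mathrm E_{\mathcal X}[\mathcal Xh(\mathcal X\times B^T)]$. The function $h$ is $KL$-Lipschitz, and $|h(z)|\le KL(1+\|z\|)$.

Write $\mathcal X=\sqrt D\sigma x$ with $\sigma\ge0$ and $\|x\|_{\rm F}=1$. Realize $B_k$ through $U_k=\sqrt{p_k}B_k\Lambda_k$, where $\Lambda_k=(U_k^TU_k/p_k)^{1/2}$ is independent of $B_k$. With $S^\circ=\sqrt D\,x\times B^T$, we have

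$$\mathcal X\times B^T=\sigma S^\circ,\qquad S_x=S^\circ\times\Lambda,\qquad \mathrm E_B\|S^\circ\|_{\rm F}^2=d.$$

Also $\mathrm E\|\Lambda_k-I\|^2\le K/p_k\le K/r$. Therefore

$$\mathrm E\|\mathcal X\times B^T-S_x\|_{\rm F}^2\le K(\nu^2+1/r). \tag{A.6}$$

Let $\mu$ be the law of $\mathcal X$ restricted to $\{1/2\le\sigma\le2\}$. The complement has probability at most $4\nu^2$, and $\mathrm E_Uh(S_x)^2\le KL^2$ for every $x$. By (A.5) and (A.6),

$$\mathrm E\Big\|\mathcal R-\int\mathcal Xh(S_x)\,d\mu\Big\|_{\rm F}\le KL\sqrt\kappa\,(\nu+r^{-1/2}).$$

Next replace $h(S_x)$ by the approximation in Lemma 2. By (A.5), this costs at most $KL\sqrt{\kappa/r}$. The matrices $U^i$ do not depend on $x$, and their joint law does not depend on $\rho$. Fubini's theorem and Jensen's inequality thus give

$$\mathrm E\|\mathcal R\|_{\rm op}\le KL\sqrt\kappa\,(\nu+r^{-1/2})+m^m\,\mathrm E\Big\|\int\mathcal X\,\langle S_x^1,F(S_x^0)S_x^2\rangle\,d\mu\Big\|_{\rm op}. \tag{A.7}$$

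Fix an unfolding $I_0$, expand the inner product into $d^2$ terms, and condition on $U^0$. Each term has the form

$$\sqrt D\int\psi\,x_{(I_0)}\,\langle x,y_1\otimes\cdots\otimes y_m\rangle\,\langle x,y_{m+1}\otimes\cdots\otimes y_{2m}\rangle\,d\mu ,$$

where $\psi=\sigma F_{\alpha\alpha'}(S_x^0)$ and $y_1,\dots,y_{2m}$ are independent standard Gaussian vectors. Up to permutations of rows and columns, its flattenings are $\sqrt D$ times the matrices $\mathcal T$ of Lemma 3. That lemma applies with $\lambda=4\kappa/D$, because $\sigma\ge1/2$. By Lemma 4 with $N=2m$, the conditional expectation of the spectral norm is at most

$$K\ell^m\sqrt\kappa\,\Big\{\Big(\int\psi^2\|x\|_{\rm op}^2d\mu\Big)^{1/2}+r^{-1/2}\Big(\int\psi^2d\mu\Big)^{1/2}\Big\}.$$

Since $\sigma\le2$, we have $\mathrm E_{U^0}\psi^2\le KL^2$ for every $x$. The expectation of the last display is therefore at most $KL\ell^m\sqrt{\kappa/r}$. Summing over the terms and the unfoldings in (A.7) proves (5). ∎

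**Proof of Corollary 1.** The block $x\times U'^T$ of $\mathcal G$ has the law of $S_x$. By Lemma 1 and (A.6), $\mathcal X\times B^T$ converges in distribution to $Z$. Given $\eta>0$, choose a smooth compactly supported $\tilde g$ such that $\varphi=g-\tilde g$ has $\mathrm E\varphi(Z)^2\le\eta^2$. Then $\limsup\mathrm E\varphi(\mathcal X\times B^T)^2\le\eta^2$ and $\|C_\varphi\|_{\rm F}\le\eta$. Apply Theorem 1 to $\tilde g$ and (A.5) to $\varphi$. The upper limit of the left side of (5) is at most $\eta\sup(\sqrt\kappa+\kappa)$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 2.** Let $\hat M_s=n^{-1}\sum_i\mathcal X_i1\{Y_i\in J_s\}$ and $M_s=(C_s\times B)\times V$. Then

$$\hat M_s-M_s=n^{-1}\sum_i\xi_i\mathcal X_i+\mathcal R_s+\Delta(C_s\times B),$$

where $\xi_i=1\{Y_i\in J_s\}-g_s(\mathcal X_i\times B^T)$. Theorem 1, applied to the empirical distribution, gives $\mathrm E\|\mathcal R_s\|_{\rm op}\le KL\delta$.

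Given $B$, the $\xi_i$ are independent, centered and bounded by one. Since $\Sigma$ has trace $D$ and rank at most $n$, we have $D/n\le\kappa$. The indices with $\|\mathcal X_i\|_{\rm F}>2\sqrt D$ contribute a sum of mean squared Frobenius norm at most $4\kappa\nu^2$. For the other indices, symmetrization and contraction replace the $\xi_i$ by standard normal variables at the cost of a constant factor. Lemma 4 then applies to each unfolding with $N=1$, $a^2=4\kappa/r$ and $b^2=\kappa$. Thus the first term has expected norm at most $K\delta$.

The last term is a combination, with coefficients bounded by one, of $d$ tensors $\Delta(b_1\otimes\cdots\otimes b_m)$, where the $b_k$ are independent uniform unit vectors. A standard Gaussian vector $y_k$ has length independent of its direction, and $\mathrm E\|y_k\|\ge\sqrt{p_k/2}$. We may therefore replace each $b_k$ by $y_k$ and multiply by $KD^{-1/2}$. The flattenings of the mode-$k$ unfolding are the matrices $\Delta_{[k,J]}$, and $\|\Delta\|_{\rm F}\le(\sqrt\kappa+\omega^{m/2})\sqrt D$. By Lemma 4, the expected spectral norm is at most $K(\ell^{m/2}\gamma+\delta)$. Consequently

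$$\eta:=\pi_0^{-1/2}\sum_{s,k}\|(\hat M_s-M_s)_{(k)}\|\quad\text{satisfies}\quad\mathrm E\eta\le K(L\delta+\ell^{m/2}\gamma). \tag{A.8}$$

The rest is deterministic. Suppose $\min_sn_s\ge\pi_0n$. Stack the tensors $\hat{\mathcal A}_s=(n/n_s)^{1/2}\hat M_s$ along a new mode to form $\hat{\mathcal A}$, and stack $(n/n_s)^{1/2}M_s$ to form $\mathcal A$. Then $\|(\hat{\mathcal A}-\mathcal A)_{(k)}\|\le\eta$. The matrix $\mathcal A_{(k)}$ has the column space of $\Gamma_k=V_kB_k$, and its $d_k$-th singular value is at least $\theta'=\theta\omega^{-m}$.

If a matrix $A$ has rank $d_k$ and $\hat\Gamma$ holds the leading $d_k$ left singular vectors of $\hat A$, then $\|(I-P_{\hat\Gamma})A\|\le2\|\hat A-A\|$. Hence

$$\mathrm{dist}(\hat\Gamma,A)\le2\|\hat A-A\|/\sigma_{d_k}(A). \tag{A.9}$$

The initial values are thus within $2\eta/\theta'$ of the $\Gamma_k$.

Suppose that $2^m\eta/\theta'\le1/2$ and that the current estimates are within $1/2$. Projecting the other modes does not increase the perturbation. It multiplies the $d_k$-th singular value of the signal by at least $(\sqrt3/2)^{m-1}$. By (A.9), the update is within $2^m\eta/\theta'\le1/2$, and induction covers all iterates. If $2^m\eta/\theta'>1/2$, the bound $2^{m+1}\eta/\theta'$ is trivial.

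For a global minimizer, let $\mathcal A'$ be the fitted tensor. Then $\|\hat{\mathcal A}-\mathcal A'\|_{\rm F}\le\|\hat{\mathcal A}-\mathcal A\|_{\rm F}$, and $(\mathcal A'-\mathcal A)_{(1)}$ has rank at most $2d_1$. Hence

$$\|\mathcal A'-\mathcal A\|_{\rm F}^2\le2\langle\hat{\mathcal A}-\mathcal A,\mathcal A'-\mathcal A\rangle\le2\sqrt{2d_1}\,\eta\,\|\mathcal A'-\mathcal A\|_{\rm F}.$$

It follows that $\theta'\,\mathrm{dist}(\hat\Gamma_k,\Gamma_k)\le\|(I-P_{\hat\Gamma_k})\mathcal A_{(k)}\|\le2\sqrt{2d_1}\,\eta$.

In every case, multiplication by $V_k^{-1}$ increases the distance by a factor of at most $\omega^2$. The theorem follows from (A.8). ∎

**Proof of Theorem 3.** Constants may here depend on the parameters listed in the theorem. We have $\kappa\le K$. A union bound over $1/4$-nets of the two unit spheres of each unfolding gives $\mathrm E\|\mathcal X\|_{\rm op}^2\le KD/p$. Separating the event $\|\mathcal X\|_{\rm F}<\sqrt D/2$ gives $1/r\le K/p+4\nu^2$. Thus $\delta\le K(\nu+p^{-1/2})(2+\log p)^m$.

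Let $T_s=C_s\times B$ and

$$\Xi_s=n^{-1}\sum_i\mathcal X_i\big(1\{Y_i\in J_s\}-\langle\mathcal X_i,T_s\rangle\big).$$

Its mean given $B$ is the tensor bounded in Theorem 1. Given $B$, each unit linear functional of a summand is a product of two sub-Gaussian variables of bounded norm. Bernstein's inequality and the same nets give $\mathrm E\|(\Xi_s)_{(I)}\|\le K(\delta+\sqrt{\bar p/n})$ for $n\ge\bar p$.

Let $\mathcal K=\{T:\|T\|_{\rm F}=1,\ \|T_{(I)}\|_*\le4\sqrt{2d}\}$. The matrix deviation inequality [18, Theorem 1.1 and Remark 1.2] gives, with $\mathcal Z$ a standard Gaussian tensor,

$$\mathrm E\sup_{T\in\mathcal K}\Big|\Big(\sum_i\langle\mathcal X_i,T\rangle^2\Big)^{1/2}-\sqrt n\,\|\Sigma^{1/2}T\|_{\rm F}\Big|\le K\,\mathrm E\sup_{T\in\mathcal K}|\langle\mathcal Z,T\rangle|\le K\sqrt{\bar p}.$$

For $K_1$ large, Markov's inequality shows that, with probability at least $1-\alpha$, all $\|(\Xi_s)_{(I)}\|\le\tau/2$ and $n^{-1}\sum\langle\mathcal X_i,T\rangle^2\ge c_0/4$ on $\mathcal K$.

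On this event we use the standard argument of [22]. Identify tensors with their unfoldings along $I$, so that $T_s$ has rank at most $d$. Write $\mathcal D=\hat T_s-T_s=\mathcal D'+\mathcal D''$, where $\mathcal D''$ is the part orthogonal to both the row and column spaces of $T_s$. Then $\mathcal D'$ has rank at most $2d$, and optimality gives

$$\frac1{2n}\sum_i\langle\mathcal X_i,\mathcal D\rangle^2\le\langle\Xi_s,\mathcal D\rangle+\tau\big(\|\mathcal D'\|_*-\|\mathcal D''\|_*\big)\le\frac{3\tau}2\|\mathcal D'\|_*-\frac\tau2\|\mathcal D''\|_* .$$

Hence $\|\mathcal D\|_*\le4\|\mathcal D'\|_*\le4\sqrt{2d}\,\|\mathcal D\|_{\rm F}$. The lower bound on $\mathcal K$ now yields $\|\mathcal D\|_{\rm F}\le12\sqrt{2d}\,\tau/c_0$. Assumption 3 and (A.9) complete the proof. ∎

**Proof of Propositions 1 and 2.** Let $\Phi$ be the standard normal distribution function. Proposition 1(ii) is Theorem 1 with $g=\Phi$, $C_g=1/(2\sqrt\pi)$, $\kappa=1$, $\nu=0$ and $r=p$.

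For (i), enumerate the Pauli matrices as $W_j$. Put $S_j=\sqrt p\,b_1^TW_jb_2$ and $\varphi=\Phi-1/2$. By orthonormality,

$$\|M\|_{\rm F}^2=p^{-2}\sum_j\varphi(S_j)^2,\qquad\langle M,b_1b_2^T\rangle=p^{-2}\sum_jS_j\varphi(S_j).$$

Both summands are Lipschitz functions of $S_j$, and $p^{-2}\sum S_j^2=1$. Replacing $\sqrt p\,b_1$ by a standard Gaussian vector in the same direction therefore changes the averages by $o_P(1)$. Given $b_2$, the $S_j$ are then standard normal with correlations $\rho_{jl}=\langle W_jb_2,W_lb_2\rangle$, and

$$p^{-4}\sum_{j,l}\rho_{jl}^2=\Big\|p^{-2}\sum_jW_jb_2b_2^TW_j^T\Big\|_{\rm F}^2=\|I/p\|_{\rm F}^2=1/p .$$

The Hermite expansion gives $|\mathrm{cov}\{\psi(S_j),\psi(S_l)\}|\le|\rho_{jl}|\,\mathrm{var}\,\psi(Z)$ for square integrable $\psi$. The two averages thus converge in probability to $\mathrm E\varphi(Z)^2=1/12$ and $\mathrm E[Z\varphi(Z)]=1/(2\sqrt\pi)$. This proves (i).

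In Proposition 2, the values of $r,\nu,V_k,\kappa$ follow from orthogonality. To bound $\gamma$ it suffices to take $k=1$, because $k=2$ gives the transposed matrices. For $J=\emptyset$ and a unit vector $v$,

$$\|v^T\Sigma_{[1,\emptyset]}\|^2=\sum_j\|\Sigma(ve_j^T)\|_{\rm F}^2\le\kappa\,v^T\Omega_1v=\kappa p .$$

The identity operator gives $p$. Hence $p^{-1}\|\Delta_{[1,\emptyset]}\|\le2\sqrt{\kappa/p}=2|\mathfrak B|^{-1/2}$. The case $J=\{1,2\}$ is symmetric.

For $J=\{1\}$, the matrix $p^{-1}\Delta_{[1,J]}$ is the average of $W_{ab}\otimes W_{ab}$ over $\mathbb F\times\mathfrak B$ minus its average over $\mathbb F^2$. These matrices form an orthogonal representation of $\mathbb F^2$, with joint eigenvalues $(-1)^{a\cdot c+b\cdot c'}$. The norm is therefore at most $\beta$.

For $J=\{2\}$, the matrices are $W_{ab}\otimes W_{ab}^T=(-1)^{a\cdot b}W_{ab}\otimes W_{ab}$. Averaging an eigenvalue over $a$ leaves only $b=c$, so the norm is at most $|\mathfrak B|^{-1}+p^{-1}$. This proves the bound on $\gamma$.

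Finally, Hoeffding's inequality for sampling without replacement and a union bound over $c\ne0$ give a set with the stated bias. ∎

**Proof of Proposition 3.** (i) Write $p=p_1$ and reveal $B_2,\dots,B_m$. The responses then form the vector $AB_1+e$, where $A$ is a known $n\times p$ matrix with $\mathrm E\,\mathrm{tr}(A^TA)=np$. The Gaussian entropy bound and concavity show that the conditional mutual information between $B_1$ and the responses is at most

$$\tfrac12\mathrm E\log\det(I+A^TA/p)\le\tfrac p2\log(1+n/p).$$

Let $\vartheta$ be the angle between $\hat B_1$ and $B_1$. If they were independent, $\vartheta$ would have density proportional to $\sin^{p-2}\vartheta$, and $\sin^{-(p-2)}\vartheta$ would have mean at most $K\sqrt p$ for an absolute $K$. The Donsker–Varadhan inequality gives

$$(p-2)\,\mathrm E\log(1/\sin\vartheta)\le\tfrac p2\log(1+n/p)+\log(K\sqrt p).$$

Jensen's inequality and $n\le e^p$ prove (i).

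(ii) Divide a $p\times p$ matrix into $r\times r$ blocks. Let $\mathbf X$ be uniform on the matrices with one nonzero block, equal to $\pm pr^{-1/2}$ times a Pauli matrix. Then $\Sigma=I$, $\nu=0$, and the stable rank is $r$.

Generate $B_1$ by normalizing a Gaussian vector with blocks $\chi_jv_j$, where the $v_j$ are unit vectors and the $\chi_j^2$ are chi-squared with $r$ degrees of freedom. Form $B_1'$ from the same $v_j$ and independent copies of the $\chi_j$. The data do not depend on the $\chi_j$, so $\hat B_1$ has the same expected distance to $B_1$ and to $B_1'$. Hence

$$2\,\mathrm E\,\mathrm{dist}(\hat B_1,B_1)\ge\mathrm E\,\mathrm{dist}(B_1,B_1').$$

By the law of large numbers, $\langle B_1,B_1'\rangle\to1-\mathrm{var}(\chi_1)/r$ in probability. Since $\mathrm{var}(\chi_1)$ is bounded below uniformly in $r$, the result follows. ∎
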